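# THE SAMPLE SIZE THRESHOLD OF THE STRUCTURED LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract:** The structured Lasso estimates a sparse rank-one coefficient matrix by penalizing the product of the $\ell_1$ norms of its two factors. Existing theory asks for a sample size of the order of the product of the row and column sparsities, although the number of nonzero parameters is only their sum. We determine how many observations the method really needs. For standard Gaussian covariates and sublinear sparsity, every coefficient matrix has a sharp threshold for exact recovery, given with its constant by a deterministic variational formula. Unlike the Lasso threshold, it depends on the magnitudes of the coefficients, and it ranges from the order of the sum to the order of the product, up to a logarithm. The estimator is stable under noise as soon as the threshold is passed. We also find the threshold at which the truth becomes a local minimizer, which can be far lower. For coefficients of equal magnitude, we show that the noisy solution path has an all-or-nothing jump.

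*Key words and phrases:* Gaussian width, high-dimensional data, matrix covariates, nonconvex optimization, phase transition, structured Lasso.

## 1. Introduction

The sample size that the Lasso needs is well understood. With independent Gaussian covariates and no noise, $\ell_1$ minimization recovers a vector with $s$ nonzero entries among $k\gg s$ from slightly more than $2s\log(k/s)$ observations, and fails with slightly fewer (Donoho and Tanner (2009); Amelunxen et al. (2014)). The values of the nonzero entries play no role.

For covariates that are $p\times q$ matrices, Zhao and Leng (2014) considered the model

$$Y_i=\alpha^TX_i\beta+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where $\alpha$ has $p_0$ nonzero entries and $\beta$ has $q_0$. Their structured Lasso adds a multiple of $\|\alpha\|_1\|\beta\|_1$ to the least squares criterion. They analyzed its global minimizer under a structured restricted eigenvalue (SRE) condition. With $s_0=p_0q_0$ small relative to $\max(p,q)$, they verified this condition for $n$ of order $s_0\log\{\max(p,q)/s_0\}$, and compared that with a sufficient sample size for the vectorized Lasso.

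A comparison of two sufficient conditions does not tell how many observations the rank-one structure saves. The model has only $p_0+q_0-1$ free nonzero parameters, so the saving could be much larger than these bounds suggest. We ask what it is, exactly, for a given $\alpha$ and $\beta$.

Related work does not settle this. Product penalties are used in reduced-rank regression (Chen, Chan, and Stenseth (2012)), where the bounds of Chen et al. (2020) again involve the product of the sparsities. Oymak et al. (2015) and Richard, Obozinski, and Vert (2014) proved lower bounds for convex combinations of norms. These do not apply under a rank constraint. Indeed, Oymak et al. (2015) showed that a nonconvex program based on the rank and the numbers of nonzero rows and columns needs only about $p_0+q_0$ observations, up to a logarithm. Sparse power factorization attains that order when the factors have dominant entries (Lee, Wu, and Bresler (2018); Geppert, Krahmer, and Stöger (2019)), and Maly (2021) gave approximate recovery guarantees for elastic net penalties on the factors. These positive results are sufficient conditions, with unspecified constants, for other estimators. We know of no sharp threshold for the product penalty.

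We obtain one, and its form reflects the nonconvexity. For a convex method, exact recovery is decided in an arbitrarily small neighborhood of the truth. Here it can be decided by a distant competitor, such as a matrix with one nonzero row that interpolates the data. When the nonzero coefficients have equal magnitudes, such competitors show that the order found by Zhao and Leng cannot be improved. When the coefficients decay quickly, the method works at the additive order, where the SRE condition can be false. The attraction of sparsity penalties to a degenerate factor has been noted in blind deconvolution (Benichoux, Vincent, and Gribonval (2013)); here we quantify its cost in observations.

Section 2 defines the threshold, and Section 3 states the main results. Section 4 gives the geometric lemmas behind them. Section 5 evaluates the threshold in four models, and Section 6 is a discussion. Proofs are in the Appendix.

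## 2. The Estimator and Its Effective Sparsities

In (1.1), let the entries of the $X_i$ be independent $N(0,1)$, and let the $\varepsilon_i$ be independent $N(0,\sigma^2)$, independent of the $X_i$. Only $\Theta=\alpha\beta^T$ is identifiable. After rescaling the response, we take $\|\alpha\|_2=\|\beta\|_2=1$. Let $S_\alpha$ and $S_\beta$ be the supports, and put

$$L=\|\Theta\|_1=\|\alpha\|_1\|\beta\|_1 .$$

For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Write $\mathbb Y=(Y_1,\ldots,Y_n)^T$ and $\mathbb XZ=(\langle X_i,Z\rangle)_{i\le n}$, and let $\mathcal R$ be the set of $p\times q$ matrices of rank at most one. The structured Lasso is any global minimizer

$$\hat\Theta_\lambda\in\arg\min_{Z\in\mathcal R}\ \frac1n\|\mathbb Y-\mathbb XZ\|_2^2+\lambda\|Z\|_1,\qquad\lambda>0. \tag{2.1}$$

Its noiseless limit, as $\lambda\downarrow0$, is the problem

$$\min_{Z\in\mathcal R}\|Z\|_1\quad\text{subject to}\quad\mathbb XZ=\mathbb X\Theta. \tag{2.2}$$

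Define the *effective sparsities* $p_*$ and $q_*$ by

$$\sqrt{p_*}=\sup_{u,v}\frac{\|v\|_2}{\|v\|_1}\cdot\frac{L-\|u\|_1\|v\|_1}{\|uv^T-\Theta\|_F},\qquad
\sqrt{q_*}=\sup_{u,v}\frac{\|u\|_2}{\|u\|_1}\cdot\frac{L-\|u\|_1\|v\|_1}{\|uv^T-\Theta\|_F}, \tag{2.3}$$

where $u\in R^p$ and $v\in R^q$ range over the pairs with nonzero denominators.

To interpret $q_*$, note that replacing $\Theta$ by $uv^T$ saves $L-\|u\|_1\|v\|_1$ in penalty and leaves a residual of size $\|uv^T-\Theta\|_F$. The saving can be spent on irrelevant columns to cancel the residual. The price of using them is proportional to $\|u\|_1/\|u\|_2$.

**Proposition 1.** *We have $\max(p_0,L^2)\le p_*\le s_0$ and $\max(q_0,L^2)\le q_*\le s_0$. If $s_0\|\alpha\|_\infty^2<L^2$, then*

$$q_*\le\frac{L^2}{1-s_0\|\alpha\|_\infty^2/L^2}.$$

*The same holds for $p_*$ with $\beta$ in place of $\alpha$.*

For $g\sim N(0,1)$ and $s,k>0$, let

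$$m(\tau)=\mathbb E(|g|-\tau)_+^2,\qquad\psi(s,k)=\min_{\tau\ge0}\{s\tau^2+k\,m(\tau)\}.$$

Functions of this type are familiar from convex recovery (Chandrasekaran et al. (2012); Amelunxen et al. (2014)).

**Lemma 1.** *The function $\psi$ is positive, nondecreasing in each argument, and homogeneous of degree one. If $s/k\to0$, then $\psi(s,k)\sim2s\log(k/s)$. If $s/k\to\infty$, then $\psi(s,k)\sim k$.*

The threshold, and the additive benchmark with which we compare it, are

$$n_*=\max\{\psi(p_*,p),\psi(q_*,q)\},\qquad n_0=\max\{\psi(p_0,p),\psi(q_0,q)\}. \tag{2.4}$$

Thus $n_0\le n_*$. Limits are taken as $n\to\infty$, with $p,q,\alpha,\beta$ depending on $n$. "With high probability" means with probability tending to one.

**Sparsity condition (S).** $\min(p_0,q_0)\to\infty$ and $n_0=o(\min(p,q))$.

By Lemma 1, (S) implies $p_0=o(p)$, $q_0=o(q)$, and $p_0+q_0=o(n_0)$. If $p$ and $q$ have the same order, (S) says only that both sparsities diverge and are sublinear. It places no restriction on the nonzero values.

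## 3. Theoretical Properties of the Minimizers

### 3.1. The global threshold

**Theorem 1.** *Suppose (S) holds, and fix $0<\eta<1$.*

(i) *If $n\ge(1+\eta)n_*$, then with high probability $\Theta$ is the unique solution of (2.2).*

(ii) *If $n\le(1-\eta)n_*$, then with high probability there is $Z\in\mathcal R$ with $\mathbb XZ=\mathbb X\Theta$ and $\|Z\|_1<L$.*

In case (ii) with $\sigma=0$, every $\hat\Theta_\lambda$ satisfies $\|\hat\Theta_\lambda\|_1\le\|Z\|_1<L$. No choice of tuning parameters then makes the estimator approach $\Theta$.

Above the threshold, the penalized estimator is stable. Let

$$s_1=s_0-(p_0-\|\alpha\|_1^2)(q_0-\|\beta\|_1^2).$$

Since $\|\alpha\|_1^2\le p_0$ and $\|\beta\|_1^2\le q_0$, we have $s_1\le s_0$ and

$$\max(p_0\|\beta\|_1^2,\ q_0\|\alpha\|_1^2)\le s_1\le p_0\|\beta\|_1^2+q_0\|\alpha\|_1^2. \tag{3.1}$$

**Theorem 2.** *Suppose (S) holds and $n\ge(1+\eta)n_*$ for a fixed $0<\eta<1$. There is $K$, depending only on $\eta$, such that with high probability*

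$$\|\hat\Theta_\lambda-\Theta\|_F\le K\lambda\sqrt{s_1}\qquad\text{for all positive }\lambda\ge K\sigma\sqrt{\log(pq)/n}.$$

These results cannot be reached through the SRE condition, which fails for every $\Theta$ when $n<\min\{s_0,\max(p,q)\}$. In that case some nonzero $Z$, supported on at most $s_0$ entries of one row or one column, has $\mathbb XZ=0$. The directions $tZ-\Theta$ with $t\to\infty$ then force the SRE constant to be zero.

### 3.2. The local threshold

Put

$$p_{\rm loc}=\frac{s_1}{\|\beta\|_1^2},\qquad q_{\rm loc}=\frac{s_1}{\|\alpha\|_1^2},\qquad n_{\rm loc}=\max\{\psi(p_{\rm loc},p),\psi(q_{\rm loc},q)\}.$$

The proof of the next theorem identifies $p_{\rm loc}$ and $q_{\rm loc}$ as the limits obtained by restricting (2.3) to shrinking neighborhoods of $\Theta$. With (3.1), this gives $p_0\le p_{\rm loc}\le p_*$ and $q_0\le q_{\rm loc}\le q_*$.

**Theorem 3.** *Suppose (S) holds, and fix $0<\eta<1$. If $n\ge(1+\eta)n_{\rm loc}$, then with high probability $\Theta$ is a strict local minimizer of (2.2). If $n\le(1-\eta)n_{\rm loc}$, then with high probability it is not a local minimizer.*

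Call a vector *flat* if its nonzero entries have equal magnitudes. If $\alpha$ and $\beta$ are flat, then $n_{\rm loc}=n_0$, whereas Proposition 1 gives $p_*=q_*=s_0$. Between the additive and the multiplicative sample sizes, the truth is therefore a local minimizer but not a global one. A search over initial values that keeps the smallest objective value can discard the correct answer in this range.

### 3.3. The solution path at a fixed noise level

For flat factors we can describe the failure more fully. Write $\mathrm{corr}(Z)=|\langle Z,\Theta\rangle|/\|Z\|_F$, with $\mathrm{corr}(0)=0$.

**Theorem 4.** *Suppose (S) holds, $\alpha$ and $\beta$ are flat, and $s_0=o(\max(p,q))$. Let $\sigma\ge0$ be fixed, put $\omega=\sqrt{1+\sigma^2}$, and suppose $n/n_*\to\delta\in(0,\infty)$.*

(i) *If $\delta<\omega^2$, then $\sup_{\lambda>0}\mathrm{corr}(\hat\Theta_\lambda)\to0$ in probability.*

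(ii) *If $\delta>\omega^2$, let $t_*=(\omega-1)/(\sqrt\delta-1)$ and take $\lambda=2t/\sqrt{s_0}$ with $t$ fixed. Then, in probability,*

$$\mathrm{corr}(\hat\Theta_\lambda)\to0\ \text{ if }0<t<t_*,\qquad\|\hat\Theta_\lambda-(1-t)\Theta\|_F\to0\ \text{ if }t_*<t<1.$$

The best correlation on the whole path thus jumps from zero to one at

$$n\sim2(1+\sigma^2)\,p_0q_0\log\frac{\max(p,q)}{p_0q_0}.$$

## 4. The Complexity of the Descent Set

The Gaussian width of a bounded set $T$ of matrices is $w(T)=\mathbb E\sup_{H\in T}\langle G,H\rangle$, where $G$ has independent $N(0,1)$ entries. The set relevant to (2.2) is

$$\mathcal D=\left\{\frac{Z-\Theta}{\|Z-\Theta\|_F}:\ Z\in\mathcal R,\ Z\ne\Theta,\ \|Z\|_1\le L\right\}.$$

For $Z=uv^T\ne\Theta$, write $u=u_0+u_1$ and $v=v_0+v_1$, where $u_0$ and $v_0$ are the restrictions to $S_\alpha$ and $S_\beta$. Put

$$d=\|Z-\Theta\|_F,\qquad x=\frac{\|v\|_2\,u_1}{d},\qquad y=\frac{\|u\|_2\,v_1}{d}. \tag{4.1}$$

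Up to signs, $x$ and $y$ list the norms of the irrelevant rows and columns of $(Z-\Theta)/d$. In particular, $\|x\|_2\le1$ and $\|y\|_2\le1$. The first lemma reduces the width to these two vectors.

**Lemma 2.** *Let $T$ consist of the matrices $(uv^T-\Theta)/d$, for $(u,v)$ in any family of pairs with $uv^T\ne\Theta$. For independent standard Gaussian vectors $g$ and $h$,*

$$w(T)\le\mathbb E\sup_{(u,v)}(g^Tx+h^Ty)+3(\sqrt{p_0}+\sqrt{q_0}).$$

**Lemma 3.** *If $Z=uv^T\neq\Theta$ and $\|Z\|_1\le L$, then*

(a) $\|x\|_1^2\le p_*(1-\|x\|_2^2)$ *and* $\|y\|_1^2\le q_*(1-\|y\|_2^2)$;

(b) $\|x\|_1\le\frac32\sqrt{p_0}$ *or* $\|y\|_1\le\frac32\sqrt{q_0}$;

(c) $\|x\|_1/\sqrt{p_*}+\|y\|_1/\sqrt{q_*}\le1+p_0^{-1/4}+q_0^{-1/4}$.

Parts (b) and (c) say that a competitor cannot make full use of the irrelevant rows and the irrelevant columns at once. This is why (2.4) is a maximum and not a sum.

**Lemma 4.** *Under (S), $w(\mathcal D)\le(1+o(1))\sqrt{n_*}$.*

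For a nonconvex set, a large width does not by itself imply failure. We prove the converse by constructing a competitor from the next lemma. It is a version, for one right-hand side, of the $\ell_1$ quotient property (Wojtaszczyk (2010)), and its proof uses standard conic arguments.

**Lemma 5.** *Let $W\in R^{n\times k}$ and $\xi\in R^n$ be independent and standard Gaussian. Suppose $s\to\infty$ and $\limsup n/\psi(s,k)<1$. Then with high probability there is $b\in R^k$ with $Wb=\xi$ and $\|b\|_1<\sqrt s$.*

## 5. Examples

Take $p=q$ and $p_0=q_0=k$, with $k\to\infty$ and $k=o(p)$. The threshold of the vectorized Lasso is $n_{\rm las}\sim2k^2\log(p^2/k^2)$ in all four models.

**Model 1.** Both factors are flat, so $p_*=q_*=k^2$. If $k^2=o(p)$, then $n_*\sim2k^2\log(p/k^2)$. If $k^2/p\to\infty$, then $n_*\sim p$, which is half the number of parameters of a dense rank-one matrix.

**Model 2.** Before normalization, the nonzero entries are independent $N(0,1)$. In probability, $L^2/k^2\to4/\pi^2$ and $\|\alpha\|_\infty+\|\beta\|_\infty\to0$. Proposition 1 gives $p_*\sim q_*\sim4k^2/\pi^2$.

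**Model 3.** The entries decay as $\alpha_j=\beta_j\propto j^{-\gamma}$ for $j\le k$, with $\gamma$ fixed.

**Proposition 2.** *In Model 3, $p_*=q_*$ and*

$$q_*\sim\frac{(1-2\gamma)^2}{(1-\gamma)^4}k^2\ \ (0\le\gamma<\tfrac12),\qquad q_*\asymp k^{4-4\gamma}\ \ (\tfrac12<\gamma<\tfrac34),\qquad q_*\asymp k\ \ (\gamma\ge\tfrac34).$$

The additive order $k\log(p/k)$ is thus reached at the decay exponent $3/4$.

**Model 4.** The vector $\beta$ is flat, while $\alpha$ has one entry near one and $k-1$ nonzero entries of total $\ell_1$ norm $o(1)$. Here $L^2\sim k$, but $s_1=k^2$, so $k^2\ge q_*\ge q_{\rm loc}\sim k^2$. The lower bound $\max(q_0,L^2)$ of Proposition 1 therefore cannot replace (2.3).

Table 1. Ratio of the two thresholds when $\log k=o(\log p)$.

| Coefficients | $n_*/n_{\rm las}$ |
|---|---|
| Models 1 and 4 | $\to1/2$ |
| Model 2 | $\to2/\pi^2$ |
| Model 3, $0\le\gamma<1/2$ | $\to(1-2\gamma)^2/\{2(1-\gamma)^4\}$ |
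| Model 3, $1/2<\gamma<3/4$ | $\asymp k^{2-4\gamma}$ |
| Model 3, $\gamma\ge3/4$ | $\asymp1/k$ |

## 6. Discussion

In Table 1, the rank-one structure saves anything from a factor of two to a factor of order $k$. Separate penalties on the factors do not change the noiseless thresholds. Minimizing $\lambda_1\|u\|_1+\lambda_2\|v\|_1$ over the factorizations of $Z$ gives $2(\lambda_1\lambda_2\|Z\|_1)^{1/2}$, which leads to (2.2) again.

Penalizing the row and column norms does change them. Consider, on $\mathcal R$, the penalty

$$\sqrt{\log p}\,\|u\|_1\|v\|_2+\sqrt{\log q}\,\|u\|_2\|v\|_1.$$

If it is no larger at $uv^T$ than at $\Theta$, then (A.2) below and its transpose give

$$\sqrt{\log p}\,\|x\|_1+\sqrt{\log q}\,\|y\|_1\le\sqrt{p_0\log p}+\sqrt{q_0\log q}.$$

By Lemma 2 and (G4) below, $O(p_0\log p+q_0\log q)$ observations then suffice for exact recovery of any given $\Theta$. The multiplicative sample size is thus caused by the product penalty.

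Our results concern minimizers, and we make no claim about which of them an alternating algorithm finds. We have not determined the threshold for correlated covariates, for sparsity proportional to the dimension, or for shapes so unbalanced that (S) fails.

## Appendix: Proofs

We use the following standard facts. Throughout, $G$, $g$, and $h$ are standard Gaussian.

**(G1)** A 1-Lipschitz function of a standard Gaussian vector has variance at most one. Hence $w(T\cup T')\le\max\{w(T),w(T')\}+2$ for subsets of the unit ball.

**(G2)** (Sudakov–Fernique; Adler and Taylor (2007, Theorem 2.2.3).) If two bounded Gaussian processes have the same mean function, and the increments of the first have no larger variances, then its expected supremum is no larger.

**(G3)** (Gordon (1988), in the form of Thrampoulidis, Oymak, and Hassibi (2015).) For a standard Gaussian matrix $W$, independent $g$ and $h$, compact sets $A$ and $B$, continuous $f$, and real $c$,

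$$P\Big(\min_{a\in A}\max_{b\in B}\{b^TWa+f(a)\}<c\Big)\le2P\Big(\min_{a\in A}\max_{b\in B}\{\|a\|_2\,g^Tb+\|b\|_2\,h^Ta+f(a)\}\le c\Big).$$

**(G4)** For a subset $T$ of the unit sphere, $\inf_{H\in T}\|\mathbb XH\|_2\ge\sqrt n-w(T)-O_P(1)$. This follows from (G1) and (G3).

We also need two deterministic observations. Let $Z=uv^T$ with $u\ne0$, and $d=\|Z-\Theta\|_F$. Since $d\ge\|Z\beta-\alpha\|_2$, the sine of the angle between $u$ and $\alpha$ is at most $d$. Thus, for $\bar u=u/\|u\|_2$ and any index set $J$,

$$1-(\bar u^T\alpha)^2\le d^2,\qquad\|u_1\|_2\le d\|u\|_2,\qquad\|\bar u\|_1\ge\|\alpha_J\|_1-d\sqrt{|J|}. \tag{A.1}$$

The last inequality holds because $(\bar u^T\alpha)\bar u$ is within distance $d$ of $\alpha$. Next, let $r(Z)$ be the vector of Euclidean row norms of $Z$. The triangle inequality gives $\|r(Z)-|\alpha|\|_2\le d$, so

$$\|r(Z)_{S_\alpha}\|_1\ge\|\alpha\|_1-d\sqrt{p_0}. \tag{A.2}$$

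Both observations have transposed versions. Taking $\|u\|_2=1$, they give $\|u\|_1\ge(\|\alpha\|_1-d\sqrt{p_0})_+$ and $\|v\|_1\ge(\|\beta\|_1-d\sqrt{q_0})_+$. Multiplying these and using (3.1), we get, for all $Z\in\mathcal R$,

$$L-\|Z\|_1\le(\sqrt{p_0}\|\beta\|_1+\sqrt{q_0}\|\alpha\|_1)\,d\le2\sqrt{s_1}\,d. \tag{A.3}$$

### A.1. Proofs for Sections 2 and 5

**Proof of Proposition 1.** By symmetry, consider $q_*$. A coordinate vector $u$ with $v=0$ gives $q_*\ge L^2$. The pair $u=\alpha$, $v=\beta-t\,\mathrm{sign}(\beta)$, with small $t>0$, gives $q_*\ge q_0$.

Now normalize $\|u\|_2=1$. Since $L-\|Z\|_1\le\langle\mathrm{sign}(\Theta),\Theta-Z\rangle\le\sqrt{s_0}\,d$, the ratio in (2.3) is at most $\sqrt{s_0}/\|u\|_1\le\sqrt{s_0}$. If $\|u\|_1\ge\sqrt{s_0}/L$, the ratio is at most $L$. Otherwise (A.1) gives $d^2\ge1-s_0\|\alpha\|_\infty^2/L^2$, and the ratio is at most $L/d$. ∎

**Proof of Lemma 1.** The first sentence follows from the definition. With $\phi$ the standard normal density, $m(\tau)=2\int_0^\infty t^2\phi(t+\tau)\,dt$, so

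$$\tfrac23\phi(\tau+1)\le m(\tau)\le e^{-\tau^2/2}. \tag{A.4}$$

Let $s/k\to0$. The choice $\tau^2=2\log(k/s)$ gives $\psi\le2s\log(k/s)+s$. For fixed $0<\eta<1$, any $\tau$ with $\tau^2\le2(1-\eta)\log(k/s)$ has $km(\tau)\ge s(k/s)^{\eta-o(1)}$, which eventually exceeds that bound. Hence $\psi\ge2(1-\eta)s\log(k/s)$ eventually.

Finally, $\psi\le km(0)=k$, so the minimizer has $\tau^2\le k/s$. If $s/k\to\infty$, this gives $\psi\ge km(\tau)\sim k$. ∎

**Proof of Proposition 2.** Symmetry gives $p_*=q_*$. For $\gamma<1/2$, we have $\|\alpha\|_1^2\sim k(1-2\gamma)/(1-\gamma)^2$ and $\|\alpha\|_\infty\to0$, so Proposition 1 applies. For $\gamma>1/2$, the lower bounds follow from $q_*\ge\max(k,L^2)$.

For the upper bounds, put $P_j=\alpha_1+\cdots+\alpha_j$. Let $\|u\|_2=1$ and $U=\|u\|_1\ge1$. If $U\ge P_k/2$, the first inequality in (A.3) bounds the ratio in (2.3) by $4\sqrt k$. Otherwise, let $j$ be the first index with $P_j\ge2U$. Then $P_j\le3U$, and (A.1) gives $d\ge U/\sqrt j$. The ratio is at most $P_k^2/(Ud)\le9\sqrt j\,(P_k/P_j)^2$. In both cases,

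$$q_*\le81\max_{j\le k}\ j\,(P_k/P_j)^4 .$$

For $\gamma\le3/4$, we have $P_k/P_j\asymp(k/j)^{1-\gamma}$, so the maximum is $O(k^{4-4\gamma})$. Since $P_k/P_j$ is nonincreasing in $\gamma$, the maximum is $O(k)$ for $\gamma\ge3/4$. ∎

### A.2. Proofs for Section 4

**Proof of Lemma 2.** We use the inequality behind Chevet's bound (see Gordon (1985)). With $\|\cdot\|$ the Euclidean norm,

$$\|ab^T-a'b'^T\|_F^2\le\big\|\,\|b\|a-\|b'\|a'\big\|^2+\big\|\,\|a\|b-\|a'\|b'\big\|^2. \tag{A.5}$$

Indeed, the right side minus the left equals

$$(\|a\|\|b\|-\|a'\|\|b'\|)^2+2(\|a\|\|a'\|-a^Ta')(\|b\|\|b'\|-b^Tb')\ge0.$$

So replacing a block $ab^T$ by the pair $(\|b\|a,\|a\|b)$ does not decrease distances.

The matrix $H=(uv^T-\Theta)/d$ has four disjoint blocks:

$$H_0=(u_0v_0^T-\Theta)/d,\qquad u_0v_1^T/d,\qquad u_1v_0^T/d,\qquad u_1v_1^T/d.$$

Replace the last by the vectors $\|u_1\|v_1/d$ and $\|v_1\|u_1/d$. Append the first vector as a row to the second block, and the second vector as a column to the third block. These blocks become $\tilde uv_1^T/d$ and $u_1\tilde v^T/d$, where

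$$\tilde u=(u_0,\|u_1\|)\in R^{p_0+1},\qquad\tilde v=(v_0,\|v_1\|)\in R^{q_0+1}.$$

Note that $\|\tilde u\|=\|u\|$ and $\|\tilde v\|=\|v\|$.

Now make the same replacement in these two blocks. The distances between the matrices $H$ are then dominated by the distances between the vectors

$$\big(H_0,\ x,\ y,\ \|v_1\|\tilde u/d,\ \|u_1\|\tilde v/d\big),$$

so (G2) bounds $w(T)$ by the width of the set of these vectors.

The last two components have norm at most one. They contribute at most $\sqrt{p_0+1}+\sqrt{q_0+1}\le\sqrt2(\sqrt{p_0}+\sqrt{q_0})$. The block $H_0$ has rank at most two and Frobenius norm at most one. With $G_0$ the $S_\alpha\times S_\beta$ block of $G$, it contributes at most $\sqrt2\,\mathbb E\|G_0\|_{\rm op}\le\sqrt2(\sqrt{p_0}+\sqrt{q_0})$. Since $2\sqrt2<3$, the lemma follows. ∎

**Proof of Lemma 3.** By (2.3), all vectors $a\in R^p$ and $b\in R^q$ satisfy

$$\|a\|_2(L-\|a\|_1\|b\|_1)\le\sqrt{q_*}\,\|a\|_1\|ab^T-\Theta\|_F, \tag{A.6}$$

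and there is a transposed inequality for $p_*$. If $Z=0$, then $x=y=0$, so assume $Z\ne0$.

(a) Apply (A.6) to $(u,v_0)$. We have $L-\|u\|_1\|v_0\|_1\ge\|u\|_1\|v_1\|_1$ and $\|uv_0^T-\Theta\|_F^2=d^2(1-\|y\|_2^2)$. This gives the bound for $y$. The bound for $x$ is symmetric.

(b) Because $Z$ has rank one,

$$\|r(Z)\|_1\,\|r(Z^T)\|_1=\|Z\|_F\|Z\|_1\le(1+d)\|\alpha\|_1\|\beta\|_1.$$

Hence $\|r(Z)\|_1\le(1+d/2)\|\alpha\|_1$ or $\|r(Z^T)\|_1\le(1+d/2)\|\beta\|_1$. In the first case, (A.2) gives

$$d\|x\|_1=\|r(Z)\|_1-\|r(Z)_{S_\alpha}\|_1\le\tfrac d2\|\alpha\|_1+d\sqrt{p_0}\le\tfrac32d\sqrt{p_0}.$$

The second case is symmetric.

(c) Put $\Delta=L-\|u_0\|_1\|v_0\|_1$. Then $\Delta\ge\|u_0\|_1\|v_1\|_1+\|v_0\|_1\|u_1\|_1$. Applying (A.6) and its transpose to $(u_0,v_0)$ gives

$$\|u_0\|_2\Delta\le\sqrt{q_*}\|u_0\|_1d,\qquad\|v_0\|_2\Delta\le\sqrt{p_*}\|v_0\|_1d.$$

It follows that

$$\frac{\|v_0\|_2\|u_1\|_1}{\sqrt{p_*}}+\frac{\|u_0\|_2\|v_1\|_1}{\sqrt{q_*}}\le d. \tag{A.7}$$

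This also holds if $\Delta=0$, since the left side then vanishes.

By Proposition 1, $\sqrt{L/p_*}\le p_0^{-1/4}$ and $\sqrt{L/q_*}\le q_0^{-1/4}$. If $\|u_1\|_1\le\sqrt L\|u_1\|_2$, then $\|x\|_1\le\sqrt L$, and (c) follows from the bound on $y$ in (a). The case $\|v_1\|_1\le\sqrt L\|v_1\|_2$ is symmetric.

Suppose neither holds. By (A.1),

$$\|u\|_2-\|u_0\|_2\le\frac{\|u_1\|_2^2}{\|u\|_2}\le d\|u_1\|_2\le\frac{d\|u_1\|_1}{\sqrt L}.$$

Since $\|u_1\|_1\|v_1\|_1\le L$, we get $(\|u\|_2-\|u_0\|_2)\|v_1\|_1\le d\sqrt L$. Likewise, $(\|v\|_2-\|v_0\|_2)\|u_1\|_1\le d\sqrt L$. Dividing these by $\sqrt{q_*}$ and $\sqrt{p_*}$, respectively, and adding them to (A.7) proves (c). ∎

**Proof of Lemma 4.** Let $g^\tau$ have entries $(|g_j|-\tau)_+$. Then

$$g^Tx\le\tau\|x\|_1+\|g^\tau\|_2\|x\|_2,\qquad\mathbb E\|g^\tau\|_2^2\le p\,m(\tau), \tag{A.8}$$

and similarly for $h^Ty$. The last term in Lemma 2 is $o(\sqrt{n_*})$ by (S). Passing to subsequences, it suffices to treat two cases.

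*Case 1: $n_*=o(\min(p,q))$.* By Lemma 1, $p_*/p\to0$ and $q_*/q\to0$. Take $\tau_p^2=2\log(p/p_*)$ and $\tau_q^2=2\log(q/q_*)$. By (A.4), (A.8), and Lemma 3(c),

$$\mathbb E\sup(g^Tx+h^Ty)\le(1+o(1))\max(\tau_p\sqrt{p_*},\ \tau_q\sqrt{q_*})+\sqrt{p_*}+\sqrt{q_*}.$$

The right side is $(1+o(1))\sqrt{n_*}$ by Lemma 1. Now apply Lemma 2.

*Case 2: $n_*/\min(p,q)$ is bounded away from zero.* Then $n_0=o(n_*)$ by (S). Consider the part of $\mathcal D$ where $\|x\|_1\le\frac32\sqrt{p_0}$. There, (A.8) and the Cauchy–Schwarz inequality give

$$\mathbb E\sup g^Tx\le\min_\tau\Big\{\tfrac32\tau\sqrt{p_0}+\sqrt{p\,m(\tau)}\Big\}\le2\sqrt{\psi(p_0,p)}=o(\sqrt{n_*}).$$

By Lemma 3(a), for every $\tau\ge0$,

$$h^Ty\le\tau\sqrt{q_*}\sqrt{1-\|y\|_2^2}+\|h^\tau\|_2\|y\|_2\le\big(q_*\tau^2+\|h^\tau\|_2^2\big)^{1/2}.$$

Hence $\mathbb E\sup h^Ty\le\sqrt{\psi(q_*,q)}$, and Lemma 2 bounds the width of this part by $(1+o(1))\sqrt{n_*}$. The part where $\|y\|_1\le\frac32\sqrt{q_0}$ is symmetric. The two parts cover $\mathcal D$ by Lemma 3(b), and (G1) completes the proof. ∎

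**Proof of Lemma 5.** Let $C=\{(t,b)\in R^{1+k}:\|b\|_1\le t\sqrt s\}$, and let $B$ be its intersection with the unit ball. Put $F(g)=\max_{z\in B}g^Tz\ge0$ for $g=(g_0,\ldots,g_k)$.

Let $\tau$ attain $\psi=\psi(s,k)$. The derivative of the function being minimized is negative at zero, so $\tau>0$ and $s\tau=k\,\mathbb E(|g_1|-\tau)_+$. Define $b_j=\mathrm{sign}(g_j)(|g_j|-\tau)_+$ and $z=(\|b\|_1/\sqrt s,\ b)\in C$. Then

$$\mathbb E\,g^Tz=km(\tau)+s\tau^2=\psi,\qquad\mathbb E\|z\|_2^2\le km(\tau)+\frac{s^2\tau^2+km(\tau)}{s}\le\psi\,(1+1/s).$$

As $g^Tz\le F(g)\|z\|_2$, the Cauchy–Schwarz inequality gives $\mathbb EF^2\ge\psi s/(s+1)$. By (G1), $(\mathbb EF)^2\ge\psi s/(s+1)-1$, so $\mathbb EF-\sqrt n\to\infty$.

The matrix $\tilde W=[-\xi,W]$ is standard Gaussian. By (G3) and (G1), with $h\in R^n$,

$$P\Big(\min_{\|a\|_2=1}\max_{z\in B}a^T\tilde Wz<1\Big)\le2P\big(F(g)-\|h\|_2\le1\big)\to0.$$

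So, with high probability, the compact convex set $\tilde WB$ contains the unit ball, and $\tilde WC=R^n$. Choose $(t,b')\in C$ with $-t\xi+Wb'=\xi$. Then $b'/(1+t)$ has the required properties. ∎

### A.3. Proofs for Section 3

**Proof of Theorem 1.** (i) By Lemma 4 and (G4), with high probability $\mathbb XH\ne0$ for every $H\in\mathcal D$. This is the assertion.

(ii) By symmetry, suppose $n_*=\psi(q_*,q)$. Put $s=(1-\eta/2)q_*$, which tends to infinity. By (2.3), there is a nonrandom pair with $\|u\|_2=1$ and $d=\|uv^T-\Theta\|_F>0$ such that

$$\|u\|_1\big(\|v\|_1+d\sqrt s\big)\le L. \tag{A.9}$$

Replacing $v$ by $v_0$ increases neither $\|v\|_1$ nor $d$, and it keeps $d>0$ because $\|uv_0^T\|_1<L$. So assume that $v$ is supported on $S_\beta$.

The vector $\xi=\mathbb X(\Theta-uv^T)/d$ is standard Gaussian and depends only on the columns of the $X_i$ in $S_\beta$. The matrix $W$ with entries $(X_i^Tu)_j$, for $i\le n$ and $j\notin S_\beta$, is standard Gaussian and independent of $\xi$. Since $q_0=o(q)$, Lemma 1 gives $\psi(s,q-q_0)\ge(1-\eta/2)n_*$ eventually.

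By Lemma 5, with high probability there is $b$, supported off $S_\beta$, with $Wb=\xi$ and $\|b\|_1<\sqrt s$. Put $Z=u(v+db)^T$. Then $\mathbb XZ=\mathbb X\Theta$, and $\|Z\|_1<L$ by (A.9). ∎

**Proof of Theorem 2.** Choose $0<\theta<1/2$ so that $c=1-2\theta$ satisfies $c^{-4}=1+\eta/2$. Put $\ell=\sqrt{\log(pq)}$ and $\nu=\sqrt{p_0}+\sqrt{q_0}$. For $Z=uv^T$, let

$$\Delta=L-\|u_0v_0^T\|_1,\qquad N=\|Z-u_0v_0^T\|_1,$$

so that $L-\|Z\|_1=\Delta-N$.

We can write $\sum_i\varepsilon_iX_i=\|\varepsilon\|_2G$. With high probability, $\|\varepsilon\|_2\le2\sigma\sqrt n$, $\|G\|_\infty\le2\ell$, and $\sqrt2\|G_0\|_{\rm op}\le2\nu$. On this event $\langle G,Z-\Theta\rangle\le2\ell N+2\nu d$ for all $Z\in\mathcal R$. Let $\lambda\ge8\sigma\ell/(\theta\sqrt n)$ and suppose $Z=\hat\Theta_\lambda\ne\Theta$. Comparing the criterion at $Z$ and at $\Theta$ gives

$$\frac1n\|\mathbb X(Z-\Theta)\|_2^2\le\lambda\{\Delta-(1-\theta)N+\theta\nu d/\ell\}. \tag{A.10}$$

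Therefore $N\le\nu d/\ell$ or $cN\le\Delta$. Let $T_1$ and $T_2$ be the sets of all $(Z-\Theta)/d$, with $Z\in\mathcal R\setminus\{\Theta\}$, that satisfy these two conditions, respectively.

For the first set,

$$w(T_1)\le\sqrt2\,\mathbb E\|G_0\|_{\rm op}+(\nu/\ell)\,\mathbb E\|G\|_\infty\le4\nu=o(\sqrt{n_*}).$$

For the second, put $Z'=(u_0+cu_1)(v_0+cv_1)^T$. Then $\|Z'\|_1\le\|u_0v_0^T\|_1+cN\le L$. Also $Z-\Theta=\Lambda(Z'-\Theta)$, where the fixed linear map $\Lambda$ multiplies the four blocks by $1,c^{-1},c^{-1},c^{-2}$. In particular, $0<\|Z'-\Theta\|_F\le d$. Every element of $T_2$ is thus $t\Lambda H$ with $0<t\le1$ and $H\in\mathcal D$. By (G2), (G1), and Lemma 4,

$$w(T_2)\le c^{-2}w(\mathcal D\cup\{0\})\le(1+o(1))\sqrt{(1+\eta/2)n_*}.$$

By (G1) and (G4), there is $\kappa=\kappa(\eta)>0$ such that, with high probability, $\|\mathbb XH\|_2^2\ge\kappa n$ on $T_1\cup T_2$. Then (A.10) gives $\kappa d^2\le\lambda(\Delta+\nu d)$. Inequality (A.3), applied to $u_0v_0^T$, gives $\Delta\le2\sqrt{s_1}\,d$, and (3.1) gives $\nu\le2\sqrt{s_1}$. The theorem follows with $K=\max(8/\theta,4/\kappa)$. ∎

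**Proof of Theorem 3.** Let $p_*(\rho)$, $q_*(\rho)$, and $\mathcal D(\rho)$ be defined as before, with the restriction $\|uv^T-\Theta\|_F\le\rho<1$.

We first find the limits as $\rho\downarrow0$, for fixed $\Theta$. Let $S=\mathrm{sign}(\Theta)$. Near $\Theta$, the set $\mathcal R$ is a smooth manifold, and the projection of $S$ on its tangent space at $\Theta$ is

$$S'=S-(I-\alpha\alpha^T)S(I-\beta\beta^T),\qquad\|S'\|_F^2=s_1.$$

Hence $L-\|Z\|_1\le\langle S,\Theta-Z\rangle\le\sqrt{s_1}\,d+o(d)$ as $Z\to\Theta$ in $\mathcal R$. Write $S'=a\beta^T+\alpha b^T$, with $a$ and $b$ supported on $S_\alpha$ and $S_\beta$. The curve $Z=(\alpha-ta)(\beta-tb)^T$ attains this bound as $t\downarrow0$. Since $\|u\|_1/\|u\|_2\to\|\alpha\|_1$ as $uv^T\to\Theta$, we obtain $q_*(\rho)\downarrow q_{\rm loc}$. Likewise, $p_*(\rho)\downarrow p_{\rm loc}$.

For the first assertion, choose $\rho=\rho_n\to0$ so that $p_*(\rho)\sim p_{\rm loc}$ and $q_*(\rho)\sim q_{\rm loc}$. Restricting a factor to the true support does not increase the distance to $\Theta$. So Lemma 3(a) and (A.7) hold on $\mathcal D(\rho)$ with $p_*(\rho)$ and $q_*(\rho)$, and Lemma 3(b) is unchanged. By (A.1), $\|u_0\|_2\ge\sqrt{1-\rho^2}\|u\|_2$, and similarly for $v$. Thus (A.7) yields the local version of Lemma 3(c), with right side $(1-\rho^2)^{-1/2}$. The proof of Lemma 4 now gives $w(\mathcal D(\rho))\le(1+o(1))\sqrt{n_{\rm loc}}$, and (G4) proves the assertion.

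For the second assertion, suppose $n_{\rm loc}=\psi(q_{\rm loc},q)$ and put $s=(1-\eta/2)q_{\rm loc}$. For each $j\ge2$ there is a pair satisfying (A.9) with $d\le1/j$. The construction in Theorem 1(ii) gives an event $E_j$ on which a feasible $Z_j$ has $\|Z_j\|_1<L$ and $\|Z_j-\Theta\|_F\le(1+\sqrt s)/j$. The probability of $E_j$ does not depend on $j$, and it tends to one with $n$. By Fatou's lemma, infinitely many $E_j$ occur with at least that probability. On that event, $\Theta$ is not a local minimizer. ∎

**Proof of Theorem 4.** Assume $p\le q$. Here $L=\sqrt{s_0}\to\infty$ and $\|\Theta\|_\infty=1/L$. Put $\tau^2=2\log(q/s_0)\to\infty$, so that $\sqrt n\sim\sqrt\delta\,\tau L$.

*Step 1: a spurious interpolant.* Fix a row outside $S_\alpha$. Its covariates are independent of the standard Gaussian vector $\mathbb Y/\omega$. Let $Z^\dagger$ have the least $\ell_1$ norm among the matrices supported on that row with $\mathbb XZ^\dagger=\mathbb Y$. Lemma 5, with $k=q$ and $s=\delta's_0$ for an arbitrary $\delta'>\delta$, gives

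$$\|Z^\dagger\|_1\le(\omega\sqrt\delta+o_P(1))L. \tag{A.11}$$

Comparison with $Z^\dagger$ in (2.1) shows that $\|\hat\Theta_\lambda\|_1\le\|Z^\dagger\|_1$ for all $\lambda$.

*Step 2: a uniform bound.* For unit vectors $u$ and $v$, (A.5), (G2), (A.8), and (A.4) give

$$\mathbb E\sup_{u,v}\{u^TGv-\tau\|u\|_1-\tau\|v\|_1\}\le\mathbb E\|g^\tau\|_2+\mathbb E\|h^\tau\|_2\le2L.$$

By (G1), with high probability,

$$u^TGv\le\tau(\|u\|_1+\|v\|_1)+3L\qquad\text{for all unit }u,v. \tag{A.12}$$

From now on, write $Z=zuv^T$ with unit $u,v$ and $z\ge0$. Flatness gives

$$\mathrm{corr}(Z)\le\min\Big\{\frac{\|u\|_1}{\sqrt{p_0}},\ \frac{\|v\|_1}{\sqrt{q_0}},\ \frac{\|u\|_1\|v\|_1}{L}\Big\}. \tag{A.13}$$

*Step 3: proof of (i).* Let $Z=\hat\Theta_\lambda\ne0$ and $c=\|Z\|_1/\|Z^\dagger\|_1\le1$. The matrix $cZ^\dagger$ has the same penalty as $Z$, so $\|\mathbb Y-\mathbb XZ\|_2\le(1-c)\|\mathbb Y\|_2$. With $M=\sum_iY_iX_i/\|\mathbb Y\|_2$, this and (A.11) imply

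$$\langle M,Z\rangle\ge c\|\mathbb Y\|_2\ge(1-o_P(1))\,\tau\|Z\|_1.$$

The components of the $X_i$ orthogonal to $\Theta$ are independent of $\mathbb Y$. Therefore $M=G+(1+o_P(1))(\sqrt n/\omega)\Theta$ for a standard Gaussian matrix $G$. Since $|\langle\Theta,Z\rangle|\le\|Z\|_1/L$, we obtain

$$\langle G,Z\rangle\ge\big(1-\sqrt\delta/\omega-o_P(1)\big)\tau\|Z\|_1,$$

where the error term does not depend on $\lambda$. By (A.12),

$$1-\frac{\sqrt\delta}{\omega}-o_P(1)\le\frac1{\|u\|_1}+\frac1{\|v\|_1}+\frac{3L}{\tau\|u\|_1\|v\|_1}.$$

Multiply by $\mathrm{corr}(Z)$. By (A.13), the right side becomes at most $p_0^{-1/2}+q_0^{-1/2}+3/\tau$, which tends to zero. This proves (i).

*Step 4: a lower bound on the residual.* Let $C=\omega\sqrt\delta+1$. We claim that, with high probability, every $Z\in\mathcal R$ with $\|Z\|_1\le CL$ satisfies

$$\|\mathbb Y-\mathbb XZ\|_2\ge(\sqrt n-L)\sqrt{\sigma^2+d^2}-\tau z(\|u\|_1+\|v\|_1)-3Lz-L. \tag{A.14}$$

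The residual is a standard Gaussian matrix applied to the vector $(\Theta-Z,\sigma)$. Apply (G3) to this compact set of vectors, with $B$ the unit sphere, $c=0$, and $f$ the negative of the right side of (A.14). This $f$ is continuous, because $z(\|u\|_1+\|v\|_1)=\|r(Z)\|_1+\|r(Z^T)\|_1$. The comparison process is

$$\|g\|_2\sqrt{\sigma^2+d^2}+\langle G,\Theta-Z\rangle+\sigma h_0+f.$$

It is positive everywhere when (A.12) holds, $\|g\|_2\ge\sqrt n-L$, and $\langle G,\Theta\rangle+\sigma h_0>-L$. These events have high probability, which proves the claim.

Put $a=\|Z\|_1/L$ and $\mu=\min(\|u\|_1,\|v\|_1)\ge1$. Then $z(\|u\|_1+\|v\|_1)=aL/\mu+z\mu$ and $z\mu\le\sqrt{zaL}$. So (A.14) gives, uniformly in these $Z$,

$$\frac{\|\mathbb Y-\mathbb XZ\|_2}{\sqrt n}\ge\sqrt{\sigma^2+d^2}-\frac{a}{\mu\sqrt\delta}-o(1)(1+z). \tag{A.15}$$

*Step 5: proof of (ii).* Note that $t_*<1$, and let $0<t<1$. The penalty in (2.1) is $2ta$. Define

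$$Q_1=\omega^2-(1-t)^2,\qquad Q_2=\min_{a\ge0}\{(\omega-a/\sqrt\delta)_+^2+2ta\}=\omega^2-(\omega-t\sqrt\delta)_+^2.$$

The criterion equals $Q_1+o_P(1)$ at $(1-t)\Theta$. By (A.11), it is at most $Q_2+o_P(1)$ at $(1-t\sqrt\delta/\omega)_+Z^\dagger$. Its minimum is thus at most $\min(Q_1,Q_2)+o_P(1)$.

Now let $Z=\hat\Theta_\lambda$. By Step 1, (A.15) applies with high probability. Since $\|\mathbb Y-\mathbb XZ\|_2\le\|\mathbb Y\|_2$ and $d\ge z-1$, it follows that $z=O_P(1)$. There are two alternatives.

- Suppose $\mu\le\min(p_0,q_0)^{1/4}$. Then $\mathrm{corr}(Z)=o(1)$ by (A.13), and $d^2\ge1-\mathrm{corr}(Z)^2=1-o(1)$. By (A.15), the criterion is at least $Q_2-o_P(1)$.

- Suppose $\mu>\min(p_0,q_0)^{1/4}$. By (A.15) and $a\ge\langle Z,\Theta\rangle$, the criterion is at least

$$\sigma^2+d^2+2t\langle Z,\Theta\rangle-o_P(1)=Q_1+\|Z-(1-t)\Theta\|_F^2-o_P(1).$$

If $t<t_*$, then $Q_2<Q_1$. The first alternative then holds with high probability, so $\mathrm{corr}(Z)\to0$. If $t_*<t<1$, then $Q_1<Q_2$. The second alternative then holds with high probability, so $\|Z-(1-t)\Theta\|_F\to0$. ∎
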